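\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\tr}{\mathsf T}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On matrices with prescribed nonnegative powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exponents of the nonnegative powers of a complex matrix form an additive semigroup. We show that every semigroup of natural numbers occurs, and we study how large the matrix has to be. Any numerical semigroup with Frobenius number $F$ is realized by an integer matrix of order at most $2\sqrt F+3$. This is optimal, up to a constant factor, for almost all symmetric and pseudo-symmetric semigroups. For almost all numerical semigroups with Frobenius number $F$, instead, the least order is within constant factors of $\sqrt{F/\log F}$.
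\end{abstract}
\maketitle

\section{Introduction}
Tudisco, Cardinali and Di Fiore \cite{TCD} call a complex square matrix $A$ \emph{power nonnegative} when $A^k$ is entrywise nonnegative for some $k\geq1$, and denote by $\nu(A)$ the least such $k$. To pass from these matrices to eventually nonnegative ones, they use the fact that the exponents of the nonnegative powers are closed under addition, together with the Frobenius number of two coprime integers \cite[Cor.~4.1]{TCD}. Is closure under addition the only rule that these exponents obey? If so, how large must a matrix be in order to have a prescribed set of nonnegative powers?

The first question has a positive answer (Theorem \ref{thm:real} and Corollary \ref{cor:all}). As for the second, suppose that the last exponent to be excluded is $F$ and that no positive exponent below $m$ is to be included, where $1\leq m\leq F/2$. Theorems \ref{thm:upper} and \ref{thm:lower} show that the order needed in the worst case is
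\[
\sqrt{F-2m+\frac{F}{\log F}}
\]
up to absolute constant factors (Corollary \ref{cor:worst}). The worst case overall is thus $\sqrt F$, while the typical case turns out to be $\sqrt{F/\log F}$ (Corollary \ref{cor:typical}). In particular the sharp lower bound cannot be obtained by counting all the semigroups realized in a given order. We also draw consequences for power positive and weakly stochastic matrices.

\subsection{Notations and preliminaries}
We write $O$ for a zero matrix, $E$ for a matrix of ones and $e$ for a column of ones, with sizes given by the context. The inequality $A\geq O$ ($A>O$) means that all the entries of $A$ are real and nonnegative (positive). Logarithms are to base $2$. The constants implied by $\OO(\cdot)$ are absolute, except in the proof of Corollary \ref{cor:pos}, and $f\asymp g$ means $f=\OO(g)$ and $g=\OO(f)$. Intervals of exponents are intervals of integers.

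By a \emph{semigroup} we mean a subset $S$ of $\NN=\{0,1,2,\dots\}$ which contains $0$ and is closed under addition. Any such $S$ is finitely generated. It is \emph{numerical} if $\NN\setminus S$, the set of its \emph{gaps}, is finite. The largest gap is the \emph{Frobenius number} and the least positive element is the \emph{multiplicity}. We call a numerical semigroup with Frobenius number $F$ \emph{maximal} if it contains exactly one of $x$ and $F-x$ for each $0\leq x<F/2$. These are the symmetric ($F$ odd) and pseudo-symmetric ($F$ even) semigroups, see \cite{RG}.

We recall two theorems. The first is Warren's bound \cite{Warren}, in the form which allows zero signs (see \cite{Alon}, where the constant is $8\exp(1)<22$). The second is needed only for Corollary \ref{cor:typical}(i).

\begin{theorem}[Warren]\label{warren}
Let $f_1,\dots,f_h$ be real polynomials of degree at most $d$ in $v$ variables, with $d\geq1$ and $h\geq v$. The vector $(\sgn f_1(z),\dots,\sgn f_h(z))\in\{-1,0,1\}^h$ takes at most $(22dh/v)^v$ values as $z$ ranges over $\RR^v$.
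\end{theorem}

\begin{theorem}[Backelin \cite{Backelin}, see also {\cite[Prop.~6.2]{Li}}]\label{backelin}
For any $\varepsilon>0$ there exists $K$ such that, for all large $F$, the proportion of numerical semigroups with Frobenius number $F$ whose multiplicity $m$ satisfies $|m-F/2|>K$ is less than $\varepsilon$.
\end{theorem}

We also use two facts from probability. If $\gamma_1,\dots,\gamma_n$ are independent standard Cauchy variables and $a\in\RR^n$, then $\sum_l a_l\gamma_l$ is distributed as $\|a\|_1\gamma_1$. Moreover, two events which are both increasing in a finite family of independent real random variables are nonnegatively correlated (Harris' inequality \cite{Harris}).

\section{The semigroup of the nonnegative powers}

\begin{definition}
For a complex square matrix $A$ let
\[
S(A)=\{k\in\NN\mid A^k\geq O\}.
\]
For a semigroup $S$ let $\delta(S)$ be the least order of a complex matrix $A$ with $S(A)=S$, and let $\delta_\RR(S)$ be the least order of a real one.
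\end{definition}

Thus $A$ is power nonnegative if and only if $S(A)\neq\{0\}$, and then $\nu(A)$ is the multiplicity of $S(A)$. It is eventually nonnegative if and only if $S(A)$ is numerical. For numerical semigroups our upper bounds concern $\delta_\RR$ and our lower bounds concern $\delta$, so each of them holds for both quantities.

The additive closure of $S(A)$ was exploited by Hogben and Wilson \cite{HW}, for this and other matrix properties. For rational $A$, D'Costa, Ouaknine and Worrell \cite{DOW} showed that $S(A)$ is computable, and D'Costa \cite{DC} showed that one can decide in polynomial time whether it is numerical and whether it is $\{0\}$. To our knowledge the inverse problem has not been considered.

The closest results concern the set of exponents for which a rational matrix has \emph{integer} entries. Chhabra, Garcia, Zhang and Zhang \cite{CGZZ} proved that every semigroup arises in that way. Chhabra, Garcia and O'Neill \cite{CGO} proved that an order equal to the multiplicity is always enough, and by \cite{CGZZ} symmetric semigroups require that much. Their multiplicity can exceed $F/2$, so the worst case for integrality is linear in $F$. For nonnegativity we shall find a square root.

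Let us collect some elementary facts. First, $S(A\oplus B)=S(A)\cap S(B)$. Taking $B=O$ we see that $S$ is realized in every order $n\geq\delta(S)$. Second, $S\subseteq S(A)$ holds as soon as $S(A)$ contains a finite set of generators of $S$. Third,
\begin{equation}\label{eq:real}
\text{if $A$ has order $n$ and $S(A)$ is numerical, then $A^k$ is real for all $k\geq n$}
\end{equation}
(compare \cite{ZT}). Indeed, by the Jordan form, for $k\geq n$ each entry of $A^k-\overline{A}{}^k$ is a sum $\sum_\lambda P_\lambda(k)\lambda^k$ with polynomials $P_\lambda$ and distinct nonzero $\lambda$. It vanishes for all large $k$, so all the $P_\lambda$ are zero.

Finally, given matrices $P,T,Q$ of sizes $r\times d$, $d\times d$ and $d\times s$, consider the square matrix of order $r+d+s$
\[
[P,T,Q]=\begin{pmatrix}P\\ I\\ O\end{pmatrix}T\begin{pmatrix}O&I&Q\end{pmatrix}.
\]
The right factor times the left factor is $I$, therefore
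\begin{equation}\label{eq:gadget}
[P,T,Q]^k=\begin{pmatrix}O&PT^k&PT^kQ\\ O&T^k&T^kQ\\ O&O&O\end{pmatrix},\qquad k\geq1.
\end{equation}

The following two standard families will be used for the lower bounds.

\begin{example}\label{ex:families}
For any $Y\subseteq(F/2,F)$ the set $\{0\}\cup Y\cup(F,\infty)$ is a semigroup with Frobenius number $F$ and multiplicity larger than $F/2$. There are at least $2^{F/2-1}$ of these. For any $Y\subseteq(F/3,F/2)$ let
\[
S_Y=\{0\}\cup Y\cup\{x\in(F/2,F)\mid F-x\notin Y\}\cup(F,\infty).
\]
The sum of two positive elements of $S_Y$ is larger than $2F/3$ and different from $F$, so it lies in $S_Y$. Hence $S_Y$ is a maximal semigroup with Frobenius number $F$. There are at least $2^{F/6-1}$ of these.
\end{example}

\section{Main results}
Theorems \ref{thm:real} and \ref{thm:upper} below are constructions, and Theorem \ref{thm:lower} is a lower bound. The first construction rests on the Kunz inequalities for Ap\'ery sets, which are also the basis of \cite{CGO}. There $M$ inequalities are placed along a cycle of length $M$. Here we place $pq$ of them in a $p\times q$ block. A similar square root saving, for polytopes, appears in \cite{HT}.

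\begin{lemma}\label{lem:phi}
Let $p,q\geq1$ be coprime and let $\alpha:\ZZ\to\ZZ$ have period $pq$, with $\alpha(0)=0$ and $\alpha(t+t')\leq\alpha(t)+\alpha(t')$ for all $t,t'$. There exist integer matrices $\Phi(t,s)$ of order $p+q$, for $t,s\in\ZZ$, such that $\Phi(0,0)=I$,
\[
\Phi(t,s)\Phi(t',s')=\Phi(t+t',s+s'),\qquad\text{and}\qquad \Phi(t,s)\geq O\iff s\geq\alpha(t).
\]
\end{lemma}

\begin{proof}
Let $U$ and $V$ be the cyclic permutation matrices indexed by $\ZZ/p\ZZ$ and $\ZZ/q\ZZ$, with $U_{a,a+1}=V_{b,b+1}=1$. By the Chinese remainder theorem each pair $(a,b)$ corresponds to a single residue $\tau$ modulo $pq$. Define the $p\times q$ matrix $X$ by $X_{ab}=\alpha(\tau)$ and set
\[
\Phi(t,s)=\begin{pmatrix}U^t&sE+XV^t-U^tX\\ O&V^t\end{pmatrix}.
\]
The product rule follows from $UE=EV=E$. Multiplying the upper right block on the right by $V^{-t}$ only permutes its columns. The result is $sE+X-U^tXV^{-t}$, whose entries are the numbers $s+\alpha(\tau)-\alpha(\tau+t)$. By subadditivity the least of them is $s-\alpha(t)$, attained at $\tau=0$.
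\end{proof}

\begin{theorem}\label{thm:real}
Let $S$ be a numerical semigroup and let $p,q\geq1$ be coprime integers with $pq\in S$. Then $S=S(A)$ for an integer matrix $A$ of order $p+q$. In particular, if $S\neq\NN$ has multiplicity $m$ and Frobenius number $F$, then
\[
\delta_\RR(S)\leq\min\{m+1,\ 2\sqrt F+3\}.
\]
\end{theorem}

\begin{proof}
Let $\alpha(t)$ be the least element of $S$ congruent to $t$ modulo $pq$. This function satisfies the hypotheses of Lemma \ref{lem:phi}. Since $pq\in S$, we have $k\in S$ if and only if $k\geq\alpha(k)$. The matrix $A=\Phi(1,1)$ has powers $A^k=\Phi(k,k)$, so $S(A)=S$. For the last statement take $(p,q)=(m,1)$, or take $p=\lceil\sqrt F\rceil$ and $q=p+1$, so that $pq>F$.
\end{proof}

\begin{example}
Let $S$ be generated by $6$, $9$ and $20$, so that $F=43$, and take $p=2$, $q=3$. The values $\alpha(0),\dots,\alpha(5)$ are $0,49,20,9,40,29$. Dividing the upper right block of $\Phi(1,1)$ by $6$ changes no sign in any power, and gives
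\[
A=\begin{pmatrix}0&1&2&-8&2\\ 1&0&5&-5&5\\ 0&0&0&1&0\\ 0&0&0&0&1\\ 0&0&1&0&0\end{pmatrix}.
\]
Thus $A^k\geq O$ exactly when $k=6a+9b+20c$ with $a,b,c\in\NN$.
\end{example}

When $F$ is not much larger than $2m$ one can do better. We treat separately the gaps below $2m$ and those above $2m$. The next lemma uses Lupanov's device of grouping short blocks of a table according to their pattern \cite{Lupanov}. A logarithmic gain of the same kind is known for the VC-dimension of unions and intersections \cite{EA,CMK}. Here the points to be separated must form an orbit of a linear map.

\begin{lemma}\label{lem:cut}
Let $F\geq2$ and $G\subseteq[1,F]$. There exist $d,r=\OO(\sqrt{F/\log F})$ and real matrices $C,R,b$ of sizes $r\times d$, $d\times d$ and $d\times1$ such that, for $1\leq k\leq F$, the vector $CR^kb$ is nonnegative if and only if $k\notin G$.
\end{lemma}

\begin{proof}
Let $L=\lceil\frac14\log F\rceil$, let $M$ be the least integer with $M\geq F/L$ and $M\equiv1\pmod L$, and let $h=\lceil\sqrt M\rceil$. An integer of $[1,F]$ is determined by its residues modulo $M$ and $L$. To each residue $a$ modulo $M$ attach the pattern
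\[
G_a=\{k\bmod L\mid k\in G,\ k\equiv a\ (\mathrm{mod}\ M)\}.
\]
There are at most $2^L\leq2F^{1/4}$ patterns. Hence $\ZZ/M\ZZ$ can be split into $r\leq M/h+2^L$ sets $Z$, each having at most $h$ elements, all with the same pattern $G_Z$. Put
\[
f_Z(k)=\prod_{a\in Z}\sin^2\frac{\pi(k-a)}{M}+\begin{cases}0&\text{if } k\bmod L\in G_Z,\\ 1&\text{otherwise.}\end{cases}
\]
These sequences are nonnegative and periodic, and $k\in[1,F]$ belongs to $G$ if and only if $f_Z(k)=0$ for some $Z$. Let $\varepsilon>0$ be smaller than all their positive values.

The sequences $f_Z-\varepsilon$ lie in the real space spanned by the sequences of period $L$ and by the trigonometric polynomials of degree at most $h$ in $2\pi k/M$. This space is invariant under the shift and has dimension $d\leq 2h+1+L$. If $y(k)\in\RR^d$ lists the values at $k$ of a basis, then $y(k+1)=Ry(k)$ for a fixed matrix $R$. Take $b=y(0)$, and let the rows of $C$ be the coordinates of the sequences $f_Z-\varepsilon$.
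\end{proof}

In the next two lemmas $S$ is a numerical semigroup with multiplicity $m$ and Frobenius number $F\geq2$.

\begin{lemma}\label{lem:low}
There exists a real matrix $A_1$ of order $\OO(\sqrt{F/\log F})$ such that $S(A_1)$ contains $S$ and contains no gap of $S$ smaller than $2m$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cut} to the set of gaps of $S$. Let $h=\min\{2m-1,F\}$ and $\kappa=h/2+1/4$, so that $\kappa<m$. For $\theta>0$ let $A_1=[P,T,Q]$, where
\begin{gather*}
T=\frac{E}{2d}+\frac\theta2\begin{pmatrix}R&-R\\ -R&R\end{pmatrix},\\
P=\frac{E}{2d}+\frac{\theta^{-\kappa}}2\begin{pmatrix}C&-C\end{pmatrix},\qquad
Q=e+\theta^{-\kappa}\begin{pmatrix}b\\ -b\end{pmatrix}.
\end{gather*}
Its order is $r+2d+1$. When these matrices are multiplied, all mixed products of a first and a second summand vanish. So, for $k\geq1$,
\begin{align*}
T^k&=\frac{E}{2d}+\frac{\theta^k}2\begin{pmatrix}R^k&-R^k\\ -R^k&R^k\end{pmatrix},&
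T^kQ&=e+\theta^{k-\kappa}\begin{pmatrix}R^kb\\ -R^kb\end{pmatrix},\\
PT^k&=\frac{E}{2d}+\frac{\theta^{k-\kappa}}2\begin{pmatrix}CR^k&-CR^k\end{pmatrix},&
PT^kQ&=e+\theta^{k-h-1/2}\,CR^kb .
\end{align*}
Fix a positive $k\in S$. Since $k>\kappa$, the blocks $T^k$, $T^kQ$ and $PT^k$ are positive for small $\theta$. So is $PT^kQ$, because $CR^kb\geq0$ if $k\leq h$, whereas the exponent of $\theta$ is positive if $k>h$. If instead $k$ is a gap smaller than $2m$, then $k\leq h$ and $CR^kb$ has a negative entry. Hence an entry of $PT^kQ$ tends to $-\infty$ as $\theta\to0$. By \eqref{eq:gadget} it suffices to choose $\theta$ small enough for a finite set of generators and for the finitely many gaps.
\end{proof}

\begin{lemma}\label{lem:high}
If $F>2m$, there exists a real matrix $A_2$ of order $\OO(\sqrt{F-2m})$ such that $S(A_2)$ contains $S$ and contains no gap of $S$ larger than $2m$.
\end{lemma}

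\begin{proof}
Let $\sigma=F-2m+1$, $p=\lceil\sqrt{5\sigma}\rceil$ and $q=p+1$. Define
\begin{gather*}
\phi_j(k)=(k-jm-j\sigma,\ k-jm+j\sigma),\\
\Sigma=\{\phi_j(k)\mid j\in\NN,\ k\in S,\ k\geq jm\}.
\end{gather*}
The set $\Sigma\subseteq\ZZ\times\NN$ contains $(0,0)$ and is closed under addition, since $\phi_j(k)+\phi_{j'}(k')=\phi_{j+j'}(k+k')$. Its first coordinates cover all the residues modulo $pq$. Therefore
\[
\alpha(t)=\min\{s\mid (t',s)\in\Sigma\text{ for some }t'\equiv t\ (\mathrm{mod}\ pq)\}
\]
satisfies the hypotheses of Lemma \ref{lem:phi}, and the resulting $\Phi$ is nonnegative on $\Sigma$.

Let $g=2m+x$ be a gap, with $0<x<\sigma$. We claim that $\Phi(\phi_2(g))$ has a negative entry. Otherwise there are $j\in\NN$ and $k\in S$ such that $y=k-jm\geq0$ and
\[
y-j\sigma\equiv x-2\sigma\pmod{pq},\qquad y+j\sigma\leq x+2\sigma<3\sigma .
\]
Then $j\leq2$, and both sides of the congruence lie in $[-2\sigma,3\sigma)$. As $pq\geq5\sigma$, they are equal. Now $x-2\sigma<-\sigma$ forces $j=2$, so $y=x$ and $g=k\in S$. This contradiction proves the claim.

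Let $W=\Phi(-m-\sigma,-m+\sigma)$ and, for $\theta>0$, let $A_2=[P,T,Q]$ with
\[
T=\begin{pmatrix}\Phi(1,1)&0\\ 0&\theta\end{pmatrix},\qquad
P=\begin{pmatrix}W&\theta^{-2m+1/2}e\end{pmatrix},\qquad
Q=\begin{pmatrix}W\\ e^\tr\end{pmatrix}.
\]
Its order is $3(p+q)+1$. We have $\Phi(1,1)^k=\Phi(\phi_0(k))$ and $W\Phi(1,1)^k=\Phi(1,1)^kW=\Phi(\phi_1(k))$. Hence $T^k$, $PT^k$ and $T^kQ$ are nonnegative for every positive $k\in S$. The remaining block is
\[
PT^kQ=\Phi(\phi_2(k))+\theta^{k-2m+1/2}E .
\]
It is nonnegative when $k\in S$ and $k\geq2m$. For $\theta$ small enough it is also positive for all $1\leq k<2m$ and, by the claim, it has a negative entry for each gap $k>2m$.
\end{proof}

\begin{theorem}\label{thm:upper}
Any numerical semigroup $S$ with multiplicity $m$ and Frobenius number $F\geq2$ satisfies
\[
\delta_\RR(S)=\OO\left(\sqrt{\max\{F-2m,0\}+\frac F{\log F}}\ \right).
\]
\end{theorem}

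\begin{proof}
The number $2m$ is not a gap. So $S=S(A_1)$ if $F<2m$, and $S=S(A_1\oplus A_2)$ if $F>2m$.
\end{proof}

\subsection{A lower bound for maximal semigroups}
We now show that the logarithm cannot be gained in general. The reason is the identity $A^F=A^xA^{F-x}$. If $S(A)$ is maximal, one of the two factors is nonnegative, and any negative term in the expansion of a negative entry of $A^F$ tells which one. Naming such a term costs $\log n$ bits for each $x$, which is too much. We show instead that many semigroups share nearly the same negative terms.

The argument is in the spirit of Dudley's packing bound by random sampling \cite{Dudley}. It compares vectors through the signs of their Cauchy projections, a tool taken from \cite{Indyk,LSH}. For $w,w'\in\RR^n$ with $\sum_lw_l<0$, let
\[
\beta(w,w')=\sum_{l:\ w_l<0\leq w'_l}|w_l|\ \Big/\sum_{l:\ w_l<0}|w_l|\ \in[0,1].
\]

\begin{lemma}\label{lem:cauchy}
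Let $w,w'\in\RR^n$ with $\sum_l w_l<0$, and let $\gamma$ be a vector of $n$ independent standard Cauchy variables. Then
\[
\PP\bigl(\sgn\gamma^\tr w\neq\sgn\gamma^\tr w'\bigr)\geq\beta(w,w')/64 .
\]
\end{lemma}

\begin{proof}
We may assume $\|w\|_1=1$. Let $D=\{l\mid w_l<0\leq w_l'\}$ and $\eta=\sum_{l\in D}|w_l|$. The negative entries carry more than half of the norm of $w$, so $\eta\geq\beta(w,w')/2$. Write $\gamma^\tr w=\zeta-\xi$ and $\gamma^\tr w'=\zeta'+\xi'$, where
\[
\xi=\sum_{l\in D}\gamma_l|w_l|,\quad \xi'=\sum_{l\in D}\gamma_lw'_l,\quad
\zeta=\sum_{l\notin D}\gamma_lw_l,\quad \zeta'=\sum_{l\notin D}\gamma_lw'_l .
\]
We have $\PP(\xi>1)=\pi^{-1}\arctan\eta\geq\eta/4$. Both $\xi$ and $\xi'$ are nondecreasing functions of $\gamma$, so Harris' inequality gives $\PP(\xi>1,\ \xi'\geq0)\geq\eta/8$. Next, $\zeta$ is distributed as $(1-\eta)\gamma_1$, so $\PP(|\zeta|\leq1)\geq1/2$. The symmetry $\gamma\mapsto-\gamma$ then gives $\PP(|\zeta|\leq1,\ \zeta'\geq0)\geq1/4$. The pairs $(\xi,\xi')$ and $(\zeta,\zeta')$ are independent. Hence all four inequalities hold with probability at least $\eta/32$, and in that case $\gamma^\tr w<0\leq\gamma^\tr w'$.
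\end{proof}

\begin{theorem}\label{thm:lower}
For any $\varepsilon>0$ there exist $c>0$ and $F_0$ with the following property. Let $F\geq F_0$ and let $J\subseteq[\sqrt F,F/2)$ be a set of $N\geq F^{3/4}$ integers. As $S$ ranges over the maximal semigroups with Frobenius number $F$ and $\delta(S)\leq c\sqrt N$, the set $S\cap J$ takes at most $2^{\varepsilon N}$ values.
\end{theorem}

\begin{proof}
Choose an integer $t\geq1$ such that $\theta=(63/64)^t$ satisfies $1+\theta\leq2^{\varepsilon/2}$. Then choose $0<c\leq1/4$ such that $28c^2\log(14t/c^2)\leq\varepsilon/2$. Put
\[
n=\lfloor c\sqrt N\rfloor,\qquad H=(14t/c^2)^{14c^2N},
\]
so that $H^2\leq2^{\varepsilon N/2}$. Let $\FF$ contain one of the semigroups in the statement for each value of $S\cap J$. We may assume $\FF\neq\emptyset$, and it is enough to prove that
\begin{equation}\label{eq:goal}
|\FF|\leq H^2(1+\theta)^N .
\end{equation}

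\emph{Step 1: negative terms decide membership.} For each $S\in\FF$ fix a complex matrix $A$ of order $n$ with $S(A)=S$. Since $n\leq\sqrt F$, by \eqref{eq:real} the matrices $A^F$, $A^x$ and $A^{F-x}$ are real for all $x\in J$. Fix $i,j$ with $(A^F)_{ij}<0$ and, for $x\in J$ and $1\leq l\leq n$, set
\[
u^S_l(x)=(A^x)_{il},\qquad w^S_l(x)=(A^x)_{il}\,(A^{F-x})_{lj}.
\]
Then $\sum_lw_l^S(x)<0$. If $x\in S$ then $A^x\geq O$, and if $x\notin S$ then $A^{F-x}\geq O$. Therefore
\begin{equation}\label{eq:key}
w_l^S(x)<0\quad\Longrightarrow\quad\bigl(x\in S\iff u_l^S(x)>0\bigr).
\end{equation}

\emph{Step 2: a parametrization of bounded degree.} Let $B=\lceil(F+1)^{1/3}\rceil$. By the Cayley--Hamilton theorem we can write $A^{aB^h}=\sum_{s=0}^{n-1}r_{h,a,s}A^s$ for $h=0,1,2$ and $0\leq a<B$. Any $k\in[0,F]$ has the form $k_0+k_1B+k_2B^2$ with $0\leq k_h<B$, and then
\[
A^k=\sum_{s_0,s_1,s_2=0}^{n-1}r_{0,k_0,s_0}\,r_{1,k_1,s_1}\,r_{2,k_2,s_2}\,A^{s_0+s_1+s_2}.
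\]
Let $z_S$ list the real and imaginary parts of the numbers $r_{h,a,s}$, and of the numbers $(A^s)_{il}$ and $(A^s)_{lj}$ for $0\leq s<3n$ and $1\leq l\leq n$. Taking real parts in the last formula, we see that $u_l^S(x)$ and $w_l^S(x)$ are the values at $z_S$ of real polynomials of degree at most $8$ which do not depend on $S$.

The number of variables is $12n^2+6Bn$. Since $B=\OO(F^{1/3})$ and $\sqrt N\geq F^{3/8}$, this is at most $13c^2N$ for large $F$. Adding unused variables, we may assume that their number $v$ satisfies $13c^2N\leq v\leq14c^2N\leq N$. By Theorem \ref{warren}, any list of at most $tN$ polynomials of degree at most $8$ in these variables has at most $(176tN/v)^v\leq H$ sign vectors.

\emph{Step 3: many semigroups are close to a single one.} For each $x\in J$ draw $t$ vectors $\gamma$ as in Lemma \ref{lem:cauchy}, all independently. Attach to each $S\in\FF$ the $tN$ signs of the corresponding numbers $\gamma^\tr w^S(x)$. By Step 2, for every outcome at most $H$ lists of signs occur. So, by the Cauchy--Schwarz inequality, at least $|\FF|^2/H$ ordered pairs $(S_0,S)\in\FF^2$ have equal lists. Taking expectations and using Lemma \ref{lem:cauchy}, we find $S_0\in\FF$ such that
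\[
\frac{|\FF|}H\leq\sum_{S\in\FF}\ \prod_{x\in J}\Bigl(1-\frac{\beta_x(S)}{64}\Bigr)^t,\qquad\text{where } \beta_x(S)=\beta\bigl(w^{S_0}(x),w^S(x)\bigr).
\]
By convexity $(1-\beta/64)^t\leq1-\beta+\theta\beta$ for $0\leq\beta\leq1$, hence
\begin{equation}\label{eq:close}
\frac{|\FF|}H\leq\sum_{S\in\FF}\ \prod_{x\in J}\bigl(1-\beta_x(S)+\theta\beta_x(S)\bigr).
\end{equation}

\emph{Step 4: a common choice of negative terms.} Independently for each $x\in J$, pick an index $l(x)$ among those with $w^{S_0}_l(x)<0$, with probability proportional to $|w_l^{S_0}(x)|$. For a given $S$, the event $w^S_{l(x)}(x)\geq0$ has probability $\beta_x(S)$. Let $b(S)$ be the number of $x\in J$ for which it occurs. The right hand side of \eqref{eq:close} is the expectation of $\sum_S\theta^{b(S)}$, so we can fix the indices $l(x)$ in such a way that $|\FF|/H\leq\sum_S\theta^{b(S)}$.

Let $Y(S)=\{x\in J\mid u^S_{l(x)}(x)>0\}$. By Step 2 the sets $Y(S)$ form a family $\mathcal Y$ with at most $H$ members. By \eqref{eq:key}, $Y(S)$ and $S\cap J$ differ in at most $b(S)$ elements. Since $\theta<1$ and the sets $S\cap J$ are distinct,
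\[
\frac{|\FF|}H\leq\sum_{S\in\FF}\theta^{b(S)}\leq\sum_{Y\in\mathcal Y}\ \sum_{Z\subseteq J}\theta^{|Y\triangle Z|}\leq H(1+\theta)^N .
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Consequences}
We now combine the three theorems, and then extend the constructions to other classes of matrices and semigroups.

\subsection{The worst case and the typical case}
The term $F/\log F$ in Theorem \ref{thm:upper} is accounted for by a direct count.

\begin{lemma}\label{lem:count}
For large $F$, at most $2^{F/4}$ numerical semigroups $S$ with Frobenius number $F$ satisfy $\delta(S)\leq\sqrt{F/(20\log F)}$.
\end{lemma}

\begin{proof}
Let $n$ be the integer part of this bound. For $A$ of order $n$, the set $S(A)\cap[1,F]$ is determined by the signs of the real and imaginary parts of the entries of $A,\dots,A^F$. These are $2n^2F$ polynomials of degree at most $F$ in $2n^2$ real variables. Theorem \ref{warren} leaves at most $(22F^2)^{2n^2}\leq2^{F/4}$ possibilities.
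\end{proof}

\begin{corollary}\label{cor:worst}
For integers $F$ and $m$ with $1\leq m\leq F/2$, let $\Delta(F,m)$ be the maximum of $\delta(S)$ over the numerical semigroups with Frobenius number $F$ and multiplicity at least $m$. Then
\[
\Delta(F,m)\asymp\sqrt{F-2m+\frac F{\log F}} .
\]
In particular $\Delta(F,1)\asymp\sqrt F$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound we may assume that $F$ is large. Lemma \ref{lem:count} and the first family of Example \ref{ex:families} give $\Delta(F,m)>\sqrt{F/(20\log F)}$, which is enough if $F-2m\leq F/\log F$. Otherwise let $J=(\max\{m,F/3\},F/2)$. This interval has $N\geq(F-2m)/6-1\geq F^{3/4}$ elements. The $2^N$ maximal semigroups $S_Y$ with $Y\subseteq J$ have multiplicity larger than $m$, and $S_Y\cap J=Y$. By Theorem \ref{thm:lower} with $\varepsilon=1/2$, one of them has $\delta(S_Y)>c\sqrt N$.
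\end{proof}

\begin{corollary}\label{cor:typical}
There exist absolute constants $c_1,c_2>0$ such that, as $F\to\infty$,
\begin{enumerate}
\item[(i)] a proportion $1-o(1)$ of the numerical semigroups with Frobenius number $F$ satisfy
\[
c_1\sqrt{F/\log F}\leq\delta(S)\leq c_2\sqrt{F/\log F};
\]
\item[(ii)] a proportion $1-o(1)$ of the maximal semigroups with Frobenius number $F$ satisfy
\[
c_1\sqrt F\leq\delta(S)\leq2\sqrt F+3 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The lower bound follows from Lemma \ref{lem:count} and Example \ref{ex:families}. By Theorem \ref{backelin} a proportion $1-o(1)$ of the semigroups have $F-2m\leq F/\log F$, and for these Theorem \ref{thm:upper} gives the upper bound.

(ii) The upper bound is Theorem \ref{thm:real}. Apply Theorem \ref{thm:lower} with $\varepsilon=1/4$ and $J=[\sqrt F,F/2)$, so that $F/3\leq N\leq F/2$ for large $F$. A maximal semigroup with Frobenius number $F$ is determined by its elements below $F/2$. Hence at most $2^{F/8+\sqrt F}$ of them have $\delta(S)\leq c\sqrt{F/3}$, out of at least $2^{F/6-1}$.
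\end{proof}

These lower bounds do not exhibit any particular semigroup. They also leave open the worst case when the multiplicity $m$ is fixed and $F$ is arbitrary. There Theorem \ref{thm:real} gives $\OO(\sqrt m)$ when $m$ is a product of two consecutive integers, but only $m+1$ when $m$ is prime. We do not know whether the arithmetic of $m$ really matters.

\subsection{Consecutive exponents}
Let us fix the order instead, and ask for how long the powers can be nonnegative or not at will.

\begin{corollary}
Let $L(n)$ be the largest size of an interval $J$ of positive integers such that every subset of $J$ has the form $S(A)\cap J$, with $A$ power nonnegative of order $n$. Then $L(n)\asymp n^2\log n$ for $n\geq2$.
\end{corollary}

\begin{proof}
Let $L\geq3$ and $Y\subseteq[L,2L)$. The semigroup $\{0\}\cup Y\cup[2L,\infty)$ has $L-1\leq F<2L\leq2m$, so by Theorem \ref{thm:upper} it is realized in order $\OO(\sqrt{L/\log L})$. Together with the obvious $L(n)\geq1$, this gives the lower bound.

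Conversely, let $J=[a,a+L)$ have the stated property, with $L\geq2$. Write $A^{a+k}=ZA^k$ for $0\leq k<L$, and regard the entries of $Z=A^a$ as new variables. Then $S(A)\cap J$ is determined by the signs of $2n^2L$ polynomials of degree at most $L$ in $4n^2$ real variables. Theorem \ref{warren} gives $2^L\leq(11L^2)^{4n^2}$, whence $L=\OO(n^2\log n)$.
\end{proof}

\subsection{The case of power positive and weakly stochastic matrices}
The matrices constructed so far are reducible, whereas most of the theory in \cite{TCD} requires a nonnegative irreducible power. One more row and column remove this difference. As in \cite{TCD}, a matrix is \emph{weakly stochastic} if each of its columns has sum one.

\begin{corollary}\label{cor:pos}
Let $S\neq\NN$ be a numerical semigroup. There exists a nonsingular real matrix $B$ of order $\delta_\RR(S)+1$ such that $B^k>O$ for every positive $k\in S$, and $B^k$ has a negative entry for every gap $k$. It can be chosen with integer entries or, alternatively, weakly stochastic.
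\end{corollary}

\begin{proof}
Let $A$ be real of order $\delta_\RR(S)$ with $S(A)=S$, and consider
\[
B=\begin{pmatrix}A&\varepsilon e\\ \varepsilon e^\tr&\lambda\end{pmatrix}.
\]
For fixed $k\geq2$ and $\lambda$, as $\varepsilon\to0$,
\[
B^k=\begin{pmatrix}A^k+\varepsilon^2M_k+\OO(\varepsilon^4)&\varepsilon N_ke+\OO(\varepsilon^3)\\ \varepsilon e^\tr N_k+\OO(\varepsilon^3)&\lambda^k+\OO(\varepsilon^2)\end{pmatrix},
\]
where
\[
N_k=\sum_{i=0}^{k-1}\lambda^{k-1-i}A^i,\qquad M_k=\sum_{i,j\geq0,\ i+j\leq k-2}\lambda^{k-2-i-j}A^iEA^j .
\]
Fix a finite set of positive generators of $S$. They are all at least $2$. For large $\lambda$, the matrices $N_ke$, $e^\tr N_k$ and $M_k$ are positive for each generator $k$. Then, for small $\varepsilon>0$, we have $B^k>O$ for each generator, and $B^k$ keeps a negative entry of $A^k$ for each gap. Positivity for the other positive elements of $S$ follows by taking products.

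We have imposed finitely many open conditions on $B$. So we can replace it by a nearby nonsingular rational matrix and then clear denominators. Finally, for large $k$ the positive right and left Perron vectors $x,y$ of $B^k$ are eigenvectors of $B$, because the Perron root of $B^k$ is simple. Their common eigenvalue $\rho$ is positive, since $\rho^k>0$ and $\rho^{k+1}>0$. With $D=\operatorname{diag}(y)$, the matrix $\rho^{-1}DBD^{-1}$ is weakly stochastic, as in \cite[Thm.~3.1(v)]{TCD}, and its powers have the same signs as those of $B$.
\end{proof}

\subsection{Matrices which are not eventually nonnegative}
Any semigroup other than $\{0\}$ has the form $qS$, where $q$ is its greatest common divisor and $S$ is numerical. With complex entries the factor $q$ has almost no cost.

\begin{corollary}\label{cor:all}
A subset of $\NN$ has the form $S(A)$, with $A$ power nonnegative, if and only if it is a semigroup other than $\{0\}$. In that case $A$ can be chosen power positive. Moreover, if $S$ is numerical and $q\geq1$, then
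\[
\delta(S)\leq\delta(qS)\leq\delta_\RR(S)+1 .
\]
\end{corollary}

\begin{proof}
Necessity is clear. If $S(A)=qS$ then $S(A^q)=S$, which is the first inequality. Let $\omega$ be a primitive $q$-th root of unity. The $1\times1$ matrix $(\omega)$ realizes $q\NN$.

If $S\neq\NN$, take $B$ as in Corollary \ref{cor:pos}, with $Bx=\rho x$, $x>0$ and $\rho>0$. Since $B$ is nonsingular, a choice of a branch of the $q$-th root at each eigenvalue defines a matrix $A$ which is a polynomial in $B$ and satisfies $A^q=B$. Choose the branch with value $\omega\rho^{1/q}$ at $\rho$, so that $A^kx=\omega^k\rho^{k/q}x$. If $A^k\geq O$ then $A^kx\geq0$, so $q$ divides $k$. On the other hand $A^{qk}=B^k$. Hence $S(A)=qS$, and $A$ is power positive.
\end{proof}

\end{document}
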